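\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Prob}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}

\title{The High-SNR Stability Exponent for Remote State Estimation of Multiple Systems over Band-Limited and ARMA Rayleigh Fading Channels with Delayed Pilots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gateway must keep the remote estimation errors of several linear processes bounded in mean square over $M$ shared Rayleigh fading channels. It observes the channels through noisy pilots that are $d$ slots old. We ask how unstable the processes may be, without replacing the fading by a finite-state chain. Suppose that each Doppler spectrum is band-limited or has finitely many zeros of finite order, and that the channels are independent or satisfy a weaker nondegeneracy condition. For every fixed $d$, we prove that the critical squared spectral radius is $\gamma^{\kappa_d+o(1)}$ as the common signal-to-noise ratio (SNR) $\gamma$ of data and pilots grows. The exponent $\kappa_d$ is the total Doppler bandwidth minus the minimum cycle mean of an explicit graph. For independent channels with a common single-band spectrum, we also give nearly matching bounds for every delay. With many such channels and a delay proportional to $\ln\gamma$, faster fading helps up to an explicit Doppler bandwidth and hurts just beyond it.
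\end{abstract}

\begin{IEEEkeywords}
Control over communications, estimation, stability, Rayleigh fading, delayed channel state information.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} wireless industrial monitoring, many sensors share a few frequency channels. If the monitored processes are unstable, the estimation error grows exponentially while packets are lost. Mean-square stability therefore depends on the probability of very long loss bursts. A designer needs to know how this probability depends on the speed of the fading and on the age of the channel state information (CSI) used to select a frequency.

Exact answers exist for finite-state channels. Necessary and sufficient conditions were obtained for one Markov channel in~\cite{single} and for scheduling over several Markov channels in~\cite{markov}. Liu, Quevedo, Vucetic and Li~\cite{semi} treated semi-Markov channels, used earlier in~\cite{quevedo}, with current or one-slot-delayed CSI. They asked how CSI delay and channel holding periods affect stability, and gave numerical evidence that fast fading can be preferable.

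Finite-state chains are approximations. The standard physical model of multipath fading is a stationary Gaussian process with a given Doppler spectrum~\cite{clarke}, and channels that agree in their low-order statistics can differ in the risk of long interruptions~\cite{zheng}. For Gaussian fading, power control of a single loop was studied in~\cite{zhang}. The stability test of~\cite{marelli} covers losses driven by a Gauss--Markov process, but for a prescribed schedule. To our knowledge, no matching necessary and sufficient conditions are available when frequencies are selected from delayed observations of Gaussian fading.

Two facts from communication theory and probability are close to our subject. First, the Doppler bandwidth counts the degrees of freedom of the fading~\cite{ma,lapidoth}, and the probability that a Gaussian sequence stays very small is governed by Szeg\H{o}'s integral~\cite{aurzada}. Our result for $d=0$ is essentially a consequence of this. Second, selection from outdated CSI reduces the diversity order of a single transmission to one~\cite{vicario}. Neither fact determines the probability of a long burst under adaptive selection with $d\ge1$, which is the problem addressed here.

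Our contributions are as follows.

$\bullet$ We determine the high-SNR stability exponent for every fixed delay (Theorem~\ref{th:main}). The converse holds for all causal schedulers, and we construct a scheduler that meets it. The result covers arbitrarily correlated band-limited channels and independent autoregressive moving-average (ARMA) channels.

$\bullet$ Within this class, we show that the cost of delay is set by the zeros of the Doppler spectrum. With independent autoregressive channels, one slot of delay lowers the exponent from $M$ to $1$. With band-limited channels, no fixed delay lowers it. Zeros of finite order produce intermediate exponents, although such fading cannot be predicted accurately.

$\bullet$ For independent channels with a common single-band spectrum, we locate the logarithm of the threshold to within $O(M\ln(2dM\ln\gamma))$ for every delay (Theorem~\ref{th:long}). For many channels and a range of delays of order $\ln\gamma$, this gives a closed-form trade-off in which faster fading is not always better.

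\section{System Model}\label{sec:sys}
We use the architecture of~\cite{semi} and change the channel. There are $N$ independent processes
\begin{align*}
\mathbf{x}_n(t+1)&=\mathbf{A}_n\mathbf{x}_n(t)+\mathbf{w}_n(t),\\
\mathbf{y}_n(t)&=\mathbf{C}_n\mathbf{x}_n(t)+\mathbf{z}_n(t).
\end{align*}
The noises are white and Gaussian, and $\mathbf{w}_n(t)$ has covariance $\mathbf{W}_n\succ0$. Let $\rho_{\max}=\rho(\mathbf{A}_1)\ge1$ be the largest spectral radius of the $\mathbf{A}_n$. A gateway forwards sensor packets to a remote estimator over the channels $m\in\mathcal{M}=\{1,\dots,M\}$.

\subsection{Local Estimation}
Sensor $n$ runs a steady-state Kalman filter with error covariance $\bar{\mathbf{P}}_n$. Its packet in slot $t$ carries its current estimate.

\subsection{Rayleigh Fading Channel}
An integral without a stated domain is taken over the unit circle, with arc length normalized to one. The gains $\mathbf{h}(t)\in\mathbb{C}^M$ form a zero-mean, circularly symmetric, stationary Gaussian process, independent of the monitored processes, with
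\[
\E[\mathbf{h}(t)\mathbf{h}(s)^*]=\int z^{s-t}\,\mathbf{S}(z).
\]
The diagonal entry $S_m$ of $\mathbf{S}$ is the Doppler spectrum of channel $m$, and $\int S_m=1$. The SNR is $\gamma\ge e$, and $L\triangleq\ln\gamma$. Given the gains, packets are lost independently. A packet on channel $m$ is lost with probability $p(\gamma|h_m(t)|^2)$.

\begin{assumption}[Packet Errors]\label{as:p}
There are positive constants $\alpha_1,\alpha_2,\mu_1,\mu_2$ with $\alpha_2<1$ such that
$\alpha_1e^{-\mu_1x}\le p(x)\le\alpha_2e^{-\mu_2x}$ for all $x\ge0$.
\end{assumption}
This holds for any fixed finite code with distinct codewords under coherent maximum-likelihood decoding in Gaussian noise.

\begin{assumption}[Delayed Pilots]\label{as:d}
In slot $t$ the gateway knows the pilots
\[
\mathbf{r}(s)=\sqrt{\gamma}\,\mathbf{h}(s)+\mathbf{u}(s),\qquad 0\le s\le t-d,
\]
where the $\mathbf{u}(s)$ are i.i.d.\ $\mathcal{CN}(\mathbf{0},\mathbf{I})$ and independent of everything else.
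\end{assumption}
The two scenarios of~\cite{semi} correspond to $d=0$ and $d=1$.

Channel $m$ is \emph{band-limited} if $S_m$ vanishes on a set of positive measure. It has \emph{finite type} if there are a finite, possibly empty, subset $\mathcal{Z}_m$ of the circle, real numbers $k_\zeta>0$ for $\zeta\in\mathcal{Z}_m$, and constants $c,C>0$ such that
\[
S_m(z)\ge c\prod_{\zeta\in\mathcal{Z}_m}|z-\zeta|^{2k_\zeta}
\]
on the circle and $S_m(z)\le C|z-\zeta|^{2k_\zeta}$ near each $\zeta\in\mathcal{Z}_m$. Every ARMA channel has finite type.

\begin{assumption}[Spectra]\label{as:s}
Every channel is band-limited or has finite type. Moreover, $\mathbf{S}\succeq c\,\mathbf{S}_0$ almost everywhere for some $c\in(0,1]$. Here $\mathbf{S}_0$ is diagonal, with entry $S_m$ for a channel of finite type and entry $0$ otherwise.
\end{assumption}
The matrix inequality holds for independent channels. It is vacuous if all channels are band-limited.

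Let $\boldsymbol{\Sigma}_T\succeq\mathbf{I}$ be the covariance of $(\mathbf{r}(0),\dots,\mathbf{r}(T-1))$, and put
\[
G\triangleq\int\ln\det(\mathbf{I}+\gamma\mathbf{S}),\qquad R\triangleq\int\rank\mathbf{S}.
\]
We call $R$ the total Doppler bandwidth. Hadamard's and Jensen's inequalities give $G\le M\ln(1+\gamma)$. Dominated convergence gives $G=RL+o(L)$ as $\gamma\to\infty$.

By the Szeg\H{o}--Wiener--Masani theorem~\cite{wm}, the covariance of $\mathbf{r}(t)$ given the earlier pilots decreases with $t$ to a matrix with determinant $e^G$. Hence the conditional density of $\mathbf{r}(t)$ is at most $\pi^{-M}e^{-G}$, and
\begin{equation}\label{eq:szego}
\ln\det\boldsymbol{\Sigma}_T=TG+o(T).
\end{equation}
For a finitely supported sequence $\mathbf{x}$, write $\hat{\mathbf{x}}(z)=\sum_t\mathbf{x}(t)z^t$, and let $\mathbf{x}_T$ be its restriction to $[0,T)$. Then
\begin{equation}\label{eq:norm}
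\mathbf{x}_T^*\boldsymbol{\Sigma}_T^{-1}\mathbf{x}_T\le\int\hat{\mathbf{x}}^*(\mathbf{I}+\gamma\mathbf{S})^{-1}\hat{\mathbf{x}}.
\end{equation}
Indeed, with $\mathbf{c}=\boldsymbol{\Sigma}_T^{-1}\mathbf{x}_T$, the left side equals both $\int\hat{\mathbf{c}}^*\hat{\mathbf{x}}$ and $\int\hat{\mathbf{c}}^*(\mathbf{I}+\gamma\mathbf{S})\hat{\mathbf{c}}$, so the Cauchy--Schwarz inequality applies. For a scalar polynomial $f$, let
\[
\|f\|_m^2\triangleq\int\frac{|f|^2}{1+\gamma S_m}.
\]

\subsection{Remote Estimation}
The age of information $\phi_n(t)$ starts at $\phi_n(0)=1$. It is reset to $1$ after a delivery from sensor $n$, and otherwise increases by one. As in~\cite{semi}, the mean-square error at age $i$ is $c_n(i)=\mathrm{Tr}\,\theta_n^i(\bar{\mathbf{P}}_n)$, where $\theta_n(\mathbf{X})=\mathbf{A}_n\mathbf{X}\mathbf{A}_n^\top+\mathbf{W}_n$.

\begin{definition}
The system is stabilizable if some policy achieves
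\[
J\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{n=1}^N\E[c_n(\phi_n(t))]<\infty .
\]
\end{definition}

\begin{lemma}\label{lem:age}
(a) Suppose that $\Prob[\phi_n(t)>T]\le C'e^{-\Lambda T}$ for some $C'$ and all $n,t,T$. If $\ln\rho_{\max}^2<\Lambda$, then $J<\infty$.

(b) Suppose that $\Prob[\phi_1(T)>T]\ge e^{-\Lambda T-o(T)}$. If $\ln\rho_{\max}^2>\Lambda$, then $J=\infty$.
\end{lemma}
\begin{proof}
For every $\bar\rho>\rho_{\max}$ we have $c_n(i)=O(\bar\rho^{2i})$, which gives (a). Also $c_1(T+1)\ge\lambda_{\min}(\mathbf{W}_1)\rho_{\max}^{2T}$, so in (b) the expected cost grows exponentially.
\end{proof}

\subsection{Transmission Scheduling Policy}
In each slot, a policy assigns at most one sensor to each channel and at most one channel to each sensor. It may depend on the available pilots, on the outcomes of all earlier transmissions, and on independent randomness. Since the fading has unbounded memory, we do not restrict the memory of the policy.

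\section{Stability Conditions}\label{sec:key}
Let $d\ge1$. For a channel sequence $v(0),v(1),\ldots\in\mathcal{M}$ and $m\ne v(t)$, the \emph{free set}
\[
F_m(t)\triangleq\{j\in\{0,\dots,d-1\}:v(t+j)\ne m\}
\]
lists the upcoming slots in which channel $m$ is unused. It contains $0$. Given weights $w_m(F)\ge0$ for $0\in F\subseteq\{0,\dots,d-1\}$, define
\begin{equation}\label{eq:D}
D[w]\triangleq\min_{v\text{ periodic}}\ \lim_{T\to\infty}\frac1T\sum_{t<T}\sum_{m\ne v(t)}w_m(F_m(t)).
\end{equation}
This is the minimum cycle mean of the de Bruijn graph whose edges are the words $(v(t),\dots,v(t+d-1))$, and it can be computed by Karp's algorithm~\cite{karp}. Removing cycles from a walk shows that the double sum in \eqref{eq:D} is at least $TD[w]-O(1)$, uniformly over all sequences $v$. For $d=0$ we put $D[w]=0$.

Let $\mathcal{P}(F)$ be the set of polynomials $f=\sum_{j\in F}f_jz^j$ with $f_0=1$. Put $s_m(F)=0$ for a band-limited channel. For a channel of finite type, put
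\begin{equation}\label{eq:s}
s_m(F)\triangleq\max_{f\in\mathcal{P}(F)}\min\Big\{1,\ \min_{\zeta\in\mathcal{Z}_m}\frac{1+\ord_\zeta f}{k_\zeta}\Big\},
\end{equation}
where $\ord_\zeta f$ is the multiplicity of $\zeta$ as a zero of $f$. If $\mathcal{Z}_m$ is empty, then $s_m(F)=1$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:p}--\ref{as:s} hold, fix $d\ge0$, and define
\[
\kappa_d\triangleq R-D[s].
\]
For each $\epsilon>0$ there is $\gamma_0=\gamma_0(\mathbf{S},p,d,\epsilon)$ with the following property. For all $\gamma\ge\gamma_0$, all $N$ and all processes as in Section~\ref{sec:sys}, the system is
\begin{align*}
&\text{stabilizable}&&\text{if }\rho_{\max}^2\le\gamma^{\kappa_d-\epsilon},\\
&\text{not stabilizable}&&\text{if }\rho_{\max}^2\ge\gamma^{\kappa_d+\epsilon}.
\end{align*}
\end{theorem}

\begin{remark}
For $d=1$, let $k_m$ be the largest of $1$ and the $k_\zeta$ with $\zeta\in\mathcal{Z}_m$. Let $k_m=\infty$ for a band-limited channel. Then
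\[
\kappa_1=R-\sum_m\frac1{k_m}+\max_m\frac1{k_m}.
\]
Spectral zeros matter because the gateway does not need to predict the next gain. It only needs a channel whose past makes a \emph{lasting} fade implausible, since it can stay there until a packet gets through. Zeros create such constraints between the past and the future. During a long burst, the unused channels must then be weak as well.
\end{remark}

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $\gamma$, $T$, the policy or the monitored processes.

\subsection{Proof of Necessity}
We reduce the probability of a burst to a volume. We then prove a balancing lemma and use it to construct a large set of pilot trajectories on which a burst is likely.

\subsubsection{Reduction to a volume}
Our bounds are uniform over deterministic policies, so we may condition on any randomization. Run the policy on a pilot trajectory with prescribed outcomes: every packet of sensor $1$ is lost, and every other packet is delivered. Let $\nu(t)$ be the channel given to sensor $1$, with $\nu(t)=1$ if that sensor is not scheduled. Then $\nu(t)$ is a function of the pilots up to slot $t-d$.

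In this subsection, free sets refer to $\nu$. For $d\ge1$, both $\nu(t)$ and the sets $F_m(t)$ are determined by the pilots before slot $t$.

A \emph{disc rule} specifies, for each $t<T$ and each $m$, a disc in $\mathbb{C}$ in which $r_m(t)$ must lie. Its centre and its radius $\varrho_m(t)>0$ are measurable functions of the pilots before slot $t$.

\begin{lemma}\label{lem:vol}
Suppose that every trajectory $\mathbf{r}\in\mathbb{C}^{MT}$ obeying a disc rule satisfies $|r_{\nu(t)}(t)|\le1$ for all $t<T$, and
\[
\mathbf{r}^*\boldsymbol{\Sigma}_T^{-1}\mathbf{r}\le QT,\qquad\sum_{t,m}\ln\varrho_m(t)^2\ge V.
\]
Then, with $C$ depending only on $p$,
\[
\ln\Prob[\phi_1(T)>T]\ge V-\ln\det\boldsymbol{\Sigma}_T-C(M+Q)T.
\]
\end{lemma}
\begin{proof}
Draw each $r_m(t)$ uniformly from its disc, in the order of time. The resulting density is at most $\pi^{-MT}e^{-V}$. So the trajectories obeying the rule have volume at least $\pi^{MT}e^V$. On these trajectories, the true pilot density is at least $\pi^{-MT}e^{-QT}/\det\boldsymbol{\Sigma}_T$.

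Given $\mathbf{r}$, the vector $\sqrt\gamma\,\mathbf{h}$ has mean $\mathbf{r}-\boldsymbol{\Sigma}_T^{-1}\mathbf{r}$ and covariance at most $\mathbf{I}$. Put $Y=\gamma\sum_{t<T}|h_{\nu(t)}(t)|^2$. Since $\|\boldsymbol{\Sigma}_T^{-1}\mathbf{r}\|^2\le QT$, we have $\E[Y\mid\mathbf{r}]\le(3+2Q)T$.

Given the gains and pilots, the prescribed outcomes occur with probability at least $(1-\alpha_2)^{MT}\alpha_1^Te^{-\mu_1Y}$. Apply Jensen's inequality given $\mathbf{r}$, and integrate over the trajectories.
\end{proof}

\subsubsection{A balancing lemma}
We shall add random pulses to an unused channel while cancelling their accumulated effect at the spectral zeros. The idea is that of noise shaping in sigma--delta modulation~\cite{dd}. The additional difficulty is that the scheduler decides when we may act.

\begin{lemma}\label{lem:bal}
Let $\mathcal{Z}$ be a nonempty finite subset of the circle, and let $\eta>0$. Slots are declared active or inactive one at a time, in an arbitrary way, and $b(t)=0$ in inactive slots. There is a causal rule that offers, in each active slot, either a disc of radius $1$ or a single point, with the following properties. However $b(t)$ is chosen from the offers,
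\[
\Big|\sum_{s\le t}b(s)\zeta^s\Big|\le C\quad\text{for all }t\text{ and all }\zeta\in\mathcal{Z},
\]
and at most $\eta T+C$ single points are offered in $[0,T)$. Here $C=C(\mathcal{Z},\eta)$.
\end{lemma}
\begin{proof}
Assume first that no ratio of distinct elements of $\mathcal{Z}$ is a root of unity. Define the unit vectors $\mathbf{a}(t)=|\mathcal{Z}|^{-1/2}(\zeta^t)_{\zeta\in\mathcal{Z}}$ and the state $\mathbf{x}(t)=\sum_{s<t}b(s)\mathbf{a}(s)$. Let $H$ be a large constant.

In an active slot, choose $b^\circ(t)$ so that $\mathbf{x}'=\mathbf{x}(t)+b^\circ(t)\mathbf{a}(t)$ is orthogonal to $\mathbf{a}(t)$. If $\|\mathbf{x}'\|^2\le H$, offer the unit disc about $b^\circ(t)$. Otherwise offer the point $b^\circ(t)$. Put $b^\circ(t)=0$ in inactive slots. Then
\begin{equation}\label{eq:energy}
\|\mathbf{x}(t+1)\|^2=\|\mathbf{x}(t)\|^2-|b^\circ(t)|^2+|b(t)-b^\circ(t)|^2,
\end{equation}
and $\|\mathbf{x}(t)\|^2\le H+1$ by induction. This proves the first property.

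By Szemer\'edi's theorem~\cite{sz}, there is $B$ such that any set of more than $\eta B$ out of $B$ consecutive integers contains an arithmetic progression of length $|\mathcal{Z}|$. In a block of $B$ slots, let $t_1$ be the first single-point slot and let $t_2$ be any single-point slot. We have $\|\mathbf{x}(t_1)\|^2>H$, $\|\mathbf{x}(t_2+1)\|^2>H$ and $|b^\circ(t_2)|\le1$.

Summing \eqref{eq:energy} from $t_1$ to $t_2$ gives $\sum|b^\circ(t)|^2\le B+1$, and hence $\sum|b(t)|\le2B+1$. Therefore
\begin{equation}\label{eq:orth}
|\mathbf{a}(t_2)^*\mathbf{x}(t_1)|\le2B+2.
\end{equation}
Suppose that the block has more than $\eta B$ single-point slots. Then they contain a progression of length $|\mathcal{Z}|$, with step $q\le B$. Up to a unitary diagonal factor and scaling, the corresponding vectors $\mathbf{a}(t)$ form a Vandermonde matrix with the distinct nodes $\zeta^q$. Only finitely many such matrices occur. So \eqref{eq:orth} bounds $\|\mathbf{x}(t_1)\|$ by a constant independent of $H$, which is a contradiction for large $H$. This proves the second property.

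For general $\mathcal{Z}$, let $P$ be a common multiple of the orders of those ratios that are roots of unity. No ratio of distinct elements of $\{\zeta^P:\zeta\in\mathcal{Z}\}$ is a root of unity. Apply the rule for this set separately to each residue class of slots modulo $P$.
\end{proof}

\subsubsection{Construction of the trajectories}
For $d=0$, take every disc to be the unit disc about $0$. Lemma~\ref{lem:vol} applies with $Q=M$ and $V=0$.

Let $d\ge1$ and $\eta>0$. On band-limited channels we again use the unit disc about $0$. Consider a channel $m$ of finite type, and put $\mathcal{Z}=\mathcal{Z}_m\cup\{1\}$. For each $F$, let $f_F$ attain the maximum in \eqref{eq:s}. Run one copy $b_F$ of Lemma~\ref{lem:bal} for each $F$, with slot $t$ active when $\nu(t)\ne m$ and $F_m(t)=F$. Set
\begin{equation}\label{eq:pulses}
r_m=\xi+\sum_F\gamma^{s_m(F)/2}f_F*b_F,
\end{equation}
where $*$ denotes convolution with the coefficient sequence. If a disc is offered in slot $t$, we put $\xi(t)=0$. Otherwise $\xi(t)$ ranges over the unit disc.

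Since $f_F(0)=1$, this is a disc rule, and the sequences $b_F$ and $\xi$ are causal functions of the pilots. The squared radius is $\gamma^{s_m(F)}$ when copy $F$ offers a disc, and it is $1$ otherwise. A pulse started in slot $t$ is supported on $t+F_m(t)$, so it vanishes whenever $\nu=m$. Thus $|r_{\nu(t)}(t)|\le1$. By Lemma~\ref{lem:bal} and the remark after \eqref{eq:D}, we may take
\[
V=L\big(TD[s]-M2^d\eta T-C\big).
\]

It remains to bound $\mathbf{r}^*\boldsymbol{\Sigma}_T^{-1}\mathbf{r}$. Fix $m$ and $F$, and write $f$, $b$, $s$ for $f_F$, $b_F$, $s_m(F)$. By solving a Vandermonde system, append $|\mathcal{Z}|$ bounded terms to $b(0),\dots,b(T-1)$ so that $\hat b$ vanishes on $\mathcal{Z}$. This does not change \eqref{eq:pulses} on $[0,T)$. For $\zeta\in\mathcal{Z}$, the polynomial $\hat b(z)/(1-z/\zeta)$ has the bounded coefficients $\zeta^{-t}\sum_{j\le t}b(j)\zeta^j$. Hence
\[
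\int|\hat b|^2|z-\zeta|^{-2}\le CT.
\]
Since $0\le s\le1$, we have $1+\gamma S_m\ge(\gamma S_m)^s$. Also $k_\zeta s\le1+\ord_\zeta f$ for $\zeta\in\mathcal{Z}_m$. Therefore
\[
\frac{\gamma^s|f|^2}{1+\gamma S_m}\le\frac{|f|^2}{S_m^s}\le C\sum_{\zeta\in\mathcal{Z}}|z-\zeta|^{-2},
\]
and $\|\gamma^{s/2}f\hat b\|_m^2\le CT$. Clearly $\|\hat\xi\|_m^2\le T$.

Assumption~\ref{as:s} gives $(\mathbf{I}+\gamma\mathbf{S})^{-1}\preceq c^{-1}(\mathbf{I}+\gamma\mathbf{S}_0)^{-1}$. By \eqref{eq:norm}, we obtain $\mathbf{r}^*\boldsymbol{\Sigma}_T^{-1}\mathbf{r}\le QT$, where $Q$ depends on $\eta$ but not on $\gamma$.

For every $d\ge0$, Lemmas~\ref{lem:age} and~\ref{lem:vol} and \eqref{eq:szego} now rule out stability when
\[
\ln\rho_{\max}^2>G-L\big(D[s]-M2^d\eta\big)+C.
\]
Choose $\eta$ with $M2^d\eta<\epsilon/2$, and use $G=RL+o(L)$. \hfill$\square$

\subsection{Proof of Sufficiency}
We first prove a sufficient condition that holds for every spectrum and every $\gamma\ge e$. We then evaluate it at high SNR.

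Let $a_m(z)$ be the causal whitening filter of $r_m$. It is the outer function in the unit disc with $a_m(0)>0$ and
\begin{equation}\label{eq:poisson}
-\ln|a_m(z)|^2=\int\frac{1-|z|^2}{|\xi-z|^2}\ln\big(1+\gamma S_m(\xi)\big),
\end{equation}
where $\xi$ runs over the circle~\cite{garnett}. Thus $|a_m|\le1$, and the squared moduli of the coefficients of $1/a_m$ sum to $1+\gamma$. Using area measure, define
\begin{align*}
\mathcal{A}_m(f)&\triangleq\frac1\pi\iint_{|z|<1}|a_mf|^2=\sum_{j\ge0}\frac{|(a_mf)_j|^2}{j+1},\\
\ell_m(F)&\triangleq1\Big/\min_{f\in\mathcal{P}(F)}\mathcal{A}_m(f).
\end{align*}
Taking $f=1$ shows that $\ell_m(F)\ge1$.

\begin{lemma}\label{lem:suff}
Under Assumptions~\ref{as:p} and~\ref{as:d}, the system is stabilizable if
\[
\ln\rho_{\max}^2<G-D[\ln\ell]-CM\ln\big(2(d+1)ML\big),
\]
where $C$ depends only on $p$.
\end{lemma}
The next three steps prove this lemma. We assume $d\ge1$ until the end of the third step.

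\subsubsection{Policy construction}
Sensors are served in the persistent serial order of~\cite{markov,semi}. One packet is sent per slot, and the turn passes cyclically to the next sensor after each delivery. What is new is the choice of the channel $\nu(t)$, which depends on the pilots only.

Let $v$ be a periodic minimizer for $D[\ln\ell]$. Free sets now refer to $v$. Put
\begin{gather*}
Q=\frac{(3M+2)(1+G)}{\min\{1/2,\mu_2\}},\qquad B=2(d+1)(1+G)Q,\\
\bar K=\lceil d^2(1+\gamma)\rceil,\qquad\|x\|_\star^2=\max_{1\le K\le\bar K}\frac1K\sum_{j<K}|x_j|^2.
\end{gather*}
Let $e_m=\mathbf{L}_mr_m$ be the normalized innovations of $r_m(0),r_m(1),\dots$, where $\mathbf{L}_m$ is lower triangular with positive diagonal. For each $m$, the $e_m(t)$ are i.i.d.\ $\mathcal{CN}(0,1)$.

Let $\mathbf{L}_{m,t}$ be the $\bar K\times\bar K$ diagonal block of $\mathbf{L}_m$ starting at slot $t$. Its inverse is the Cholesky factor of the covariance of $r_m(t),\dots,r_m(t+\bar K-1)$ given the earlier values of $r_m$. This covariance is at least $\mathbf{I}$, so $\|\mathbf{L}_{m,t}\|\le1$. As $t\to\infty$, it converges to the covariance given an infinite past. Hence $\mathbf{L}_{m,t}$ converges to the triangular Toeplitz matrix of $a_m$.

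Call a channel $m\ne v(t)$ \emph{quiet at $t$} if $r_m(0),\dots,r_m(t)$ has a continuation $\tilde r$ such that
\begin{gather*}
\tilde r(t+j)=0\quad\text{for all }j\ge1\text{ with }j\notin F_m(t),\\
\|(\mathbf{L}_m\tilde r)(t+\cdot)\|_\star^2\le B.
\end{gather*}
In words, a quiet channel can enter a lasting fade without unusually large innovations. Put
\[
\chi(t)=|r_{\nu(t)}(t)|^2+\sum_m|e_m(t)|^2.
\]
The gateway uses $\nu=v$ by default. Starting from $t=0$, it examines slot $t$ when $\mathbf{r}(t)$ becomes available.
\begin{itemize}
\item If all channels $m\ne v(t)$ are quiet at $t$, the next slot examined is $t+1$.
\item Otherwise, it takes the first channel $m\ne v(t)$ that is not quiet, and uses it in slots $t+d,\dots,t+d+K-1$. Here $K$ is the least positive integer with
\begin{equation}\label{eq:stop}
\sum_{j<K}\chi(t+j)>BK/2.
\end{equation}
The next slot examined is $t+d+K$. We call $[t,t+d+K)$ an \emph{episode}.
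\end{itemize}
This rule respects the delay. Whether channel $m$ is still used in slot $t+d+j$ depends only on the pilots up to slot $t+j$.

We claim that $K\le\bar K$ always. Suppose not. Then $\nu(t+j)=m$ for all $j<\bar K$ with $j\notin F_m(t)$. Let $\tilde r$ agree with $r_m$ up to slot $t$ and on $t+F_m(t)$, and let it vanish elsewhere. Channel $m$ is not quiet and $\|\mathbf{L}_{m,t}\|\le1$. So for some $K'\le\bar K$,
\begin{align*}
BK'&<\sum_{j<K'}|(\mathbf{L}_m\tilde r)(t+j)|^2\\
&\le2\sum_{j<K'}\big(|e_m(t+j)|^2+|(r_m-\tilde r)(t+j)|^2\big)\\
&\le2\sum_{j<K'}\chi(t+j).
\end{align*}
Thus $K'$ satisfies \eqref{eq:stop}, a contradiction.

\subsubsection{The set of quiet values}
Let $\deg f<d$. Applying the Cauchy--Schwarz inequality to the coefficients of $f=(1/a_m)(a_mf)$ gives
\begin{equation}\label{eq:head}
\sum_j|f_j|^2\le d(1+\gamma)\sum_{j<d}|(a_mf)_j|^2\le\bar K\|a_mf\|_\star^2.
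\end{equation}
By summation by parts, the terms of $\mathcal{A}_m(f)$ with $j<\bar K$ sum to at most $(1+\ln\bar K)\|a_mf\|_\star^2$. Since $|a_m|\le1$, the other terms sum to at most $\sum_j|f_j|^2/\bar K$. Hence
\[
\mathcal{A}_m(f)\le(2+\ln\bar K)\|a_mf\|_\star^2.
\]
The blocks $\mathbf{L}_{m,t}$ converge. So there is $t_0$ such that $\|a_mf\|_\star\le2\|\mathbf{L}_{m,t}f\|_\star$ for all $t\ge t_0$, all $m$ and all such $f$.

Fix $t\ge t_0$ and the pilots before slot $t$. Take two values of $r_m(t)$ that make channel $m$ quiet. Their continuations differ by a shift of a polynomial $f$ supported on $F_m(t)$, and $\|\mathbf{L}_{m,t}f\|_\star\le2\sqrt B$. The difference $f_0$ of the two values therefore satisfies
\begin{equation}\label{eq:quiet}
|f_0|^2\le\ell_m(F_m(t))\,\mathcal{A}_m(f)\le B'\ell_m(F_m(t)),
\end{equation}
where $B'=16B(2+\ln\bar K)$. So the quiet values occupy an area of at most $\pi B'\ell_m(F_m(t))$.

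\subsubsection{Analysis of long bursts}
If $\phi_n(t)>T$, then the window $\mathcal{W}=[t-T,t)$ contains fewer than $N$ deliveries. We bound the probability of this event for an arbitrary window $\mathcal{W}$ of length $T$. In this step, $C'$ denotes constants that may depend on everything except $\mathcal{W}$.

Let $\mathcal{L}\subseteq\mathcal{W}$ be the set of slots with a lost packet. Consider the $2M+1$ sums
\[
\sum_{t\in\mathcal{W}}|e_m(t)|^2,\quad\sum_{t\in\mathcal{W}}|u_m(t)|^2,\quad\sum_{t\in\mathcal{L}}\gamma|h_{\nu(t)}(t)|^2.
\]
Each of them, denoted by $Y$, satisfies $\E[e^{\min\{1/2,\mu_2\}Y}]\le2^T$. For the last sum, condition on the gains and pilots and use Assumption~\ref{as:p}. By Markov's inequality and $|r_m|^2\le2\gamma|h_m|^2+2|u_m|^2$, we have
\begin{equation}\label{eq:budget}
\sum_{t\in\mathcal{L}}\chi(t)\le QT
\end{equation}
except with probability at most $(2M+1)e^{-GT}$.

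Suppose that \eqref{eq:budget} holds and that $\mathcal{W}$ has fewer than $N$ deliveries. Episodes are disjoint and have length at most $d+\bar K$. At most $N+1$ of them meet $\mathcal{W}$ without being contained in $\mathcal{L}$. By \eqref{eq:stop}, the length of an episode is at most $2(d+1)/B$ times its sum of $\chi$. So the episodes contained in $\mathcal{L}$ have total length at most $T/(1+G)$.

Let $\mathcal{H}$ consist of the slots $t\ge t_0$ of $\mathcal{L}$ that lie in no episode. Then
\begin{equation}\label{eq:H}
|\mathcal{W}\setminus\mathcal{H}|\le T/(1+G)+C'.
\end{equation}
Define
\[
X(t)=e^{-|r_{v(t)}(t)|^2/Q}\,\mathbf{1}\{\text{all }m\ne v(t)\text{ are quiet at }t\}.
\]
On $\mathcal{H}$ we have $\nu=v$, and the indicator equals $1$. Thus \eqref{eq:budget} gives $\prod_{t\in\mathcal{H}}X(t)\ge e^{-T}$.

The conditional density of $\mathbf{r}(t)$ is at most $\pi^{-M}e^{-G}$. By \eqref{eq:quiet}, for $t\ge t_0$ the mean of $X(t)$ given the earlier pilots is at most
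\[
q(t)=e^{-G}Q\prod_{m\ne v(t)}B'\ell_m(F_m(t)).
\]
These numbers are deterministic, and $q(t)\ge e^{-G}$. Hence every fixed set $\mathcal{H}\subseteq\mathcal{W}\cap[t_0,\infty)$ that satisfies \eqref{eq:H} obeys
\[
\E\Big[\prod_{t\in\mathcal{H}}X(t)\Big]\le\prod_{t\in\mathcal{H}}q(t)\le C'e^T\prod_{t\in\mathcal{W}}q(t).
\]
Apply Markov's inequality and sum over at most $2^T$ sets. The probability of fewer than $N$ deliveries is at most
\[
(2M+1)e^{-GT}+C'\big(2e^2Q(B')^{M-1}\big)^Te^{-(G-D[\ln\ell])T}.
\]
Since $G\le2ML$, we have
\[
\ln\big(2e^2Q(B')^{M-1}\big)\le CM\ln\big(2(d+1)ML\big).
\]
Lemma~\ref{lem:age}(a) now proves Lemma~\ref{lem:suff} for $d\ge1$.

For $d=0$, let $\nu(t)$ maximize $|r_m(t)|$. Then \eqref{eq:budget} gives $\sum_{t\in\mathcal{L}}\|\mathbf{r}(t)\|^2\le MQT$. The same argument applies with $\mathcal{H}=\mathcal{L}$, $X(t)=e^{-\|\mathbf{r}(t)\|^2/(MQ)}$ and $q(t)=e^{-G}(MQ)^M$.

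\subsubsection{Evaluation at high SNR}
Since $G=RL+o(L)$, the sufficiency in Theorem~\ref{th:main} follows from Lemma~\ref{lem:suff} and the next lemma.

\begin{lemma}\label{lem:eval}
Fix $d\ge1$. If channel $m$ is band-limited or has finite type, then $\ell_m(F)\le\gamma^{s_m(F)+o(1)}$ as $\gamma\to\infty$.
\end{lemma}
\begin{proof}
Let $f\in\mathcal{P}(F)$. We use repeatedly that all norms on the polynomials of degree less than $d$ are equivalent.

Suppose that the channel is band-limited, and let $\eta>0$. By Fatou's theorem~\cite{garnett}, the Poisson integral of $\mathbf{1}\{S_m>0\}$ has radial limit $0$ almost everywhere on $\{S_m=0\}$. So it is below $\eta$ on some closed disc $\Delta$ inside the open unit disc. We have
\[
\ln(1+\gamma S_m)\le L\,\mathbf{1}\{S_m>0\}+S_m.
\]
Thus \eqref{eq:poisson} gives $|a_m|^2\ge c\gamma^{-\eta}$ on $\Delta$. Hence $\mathcal{A}_m(f)\ge c\gamma^{-\eta}$, as required.

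Now suppose that the channel has finite type, and put $s=s_m(F)$. For $|z|\le1/2$, Jensen's inequality in \eqref{eq:poisson} gives $|a_m(z)|^2\ge1/(1+3\gamma)$. So $\mathcal{A}_m(f)\ge c/\gamma$, which settles the case $s=1$.

Let $s<1$. For $\zeta\in\mathcal{Z}_m$, put $\delta=\gamma^{-1/(2k_\zeta)}$. Let $\Delta$ be the disc with centre $(1-2\delta)\zeta$ and radius $\delta$, where $\gamma$ is large. For $z\in\Delta$, the kernel in \eqref{eq:poisson} is at most $C\delta/(\delta^2+|\xi-\zeta|^2)$. Near $\zeta$ we have $\gamma S_m(\xi)\le C(|\xi-\zeta|/\delta)^{2k_\zeta}$. Therefore, on $\Delta$,
\[
-\ln|a_m|^2\le C\!\int_{\mathbb{R}}\frac{\ln(1+C|x|^{2k_\zeta})}{1+x^2}\,dx+C\delta\ln(1+\gamma)\le C.
\]
Rescaling $\Delta$ to a fixed disc gives
\begin{equation}\label{eq:jet}
\mathcal{A}_m(f)\ge c\sum_{j<d}\gamma^{-(j+1)/k_\zeta}|f^{(j)}(\zeta)|^2.
\end{equation}
Consider the functionals $f^{(j)}(\zeta)$ with $(j+1)/k_\zeta\le s$. If all of them vanished at some $f\in\mathcal{P}(F)$, then $(1+\ord_\zeta f)/k_\zeta>s$ for every $\zeta$, contrary to \eqref{eq:s}. So, on the polynomials supported on $F$, the functional $f_0$ is a linear combination of them. Since $f_0=1$, one of them has modulus at least $c$. Then \eqref{eq:jet} gives $\mathcal{A}_m(f)\ge c\gamma^{-s}$.
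\end{proof}
This completes the proof of Theorem~\ref{th:main}.

\subsection{Extension Scenario: Long Delays}
By Theorem~\ref{th:main}, a fixed delay does not change the exponent of band-limited channels. We now let the delay vary with the SNR.

\begin{assumption}[Single Band]\label{as:band}
The channels are independent and have a common spectrum $S$. For some $\beta\in(0,1)$, $S(e^{i\omega})$ is bounded away from zero for $|\omega|<\pi\beta$ and vanishes on the complementary closed arc $\Gamma$.
\end{assumption}
This includes flat spectra. It also includes Clarke's spectrum~\cite{clarke} with $\beta=2f_DT_s<1$, where $f_D$ is the Doppler frequency and $T_s$ is the slot length. We drop the index $m$, and put $\vartheta=\pi\beta/2$ and
\[
\sigma(F)\triangleq1\Big/\min_{f\in\mathcal{P}(F)}\|f\|^2,\qquad\Lambda\triangleq G-D[\ln\sigma].
\]
The number $\sigma(F)\ge1$ is the classical error variance for interpolating $r(0)$ from all pilots outside $F$.

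\begin{theorem}\label{th:long}
Under Assumptions~\ref{as:p}, \ref{as:d} and~\ref{as:band}, there is $C=C(S,p)$ such that the following hold for all $N,M,d\ge1$ and $\gamma\ge e$.

(a) The system is stabilizable if $\ln\rho_{\max}^2<\Lambda-CM\ln(2dML)$. It is not stabilizable if $\ln\rho_{\max}^2>\Lambda+CM$.

(b) If $2d\ln(\sec\vartheta+\tan\vartheta)\le L$, then
\[
\Big|\frac\Lambda M-\big(\beta L-2d\ln\sec\vartheta\big)\Big|\le C\Big(\ln(2d)+\frac L{\sqrt M}\Big).
\]
\end{theorem}

In the following proofs, constants depend only on $S$ and $p$.

\begin{proof}[Proof of Necessity in (a)]
We construct a disc rule, with $\nu$ and its free sets as in Lemma~\ref{lem:vol}. On channel $m$, let $r_m=\xi+x$, where initially $x=0$.

If $\nu(t)=m$, let $\xi(t)$ range over the unit disc. Otherwise put $\xi(t)=0$, and take $f$ supported on $F_m(t)$ with $\|f\|=1$ and $|f_0|^2=\sigma(F_m(t))$. Replace $\hat x$ by $\hat x+bz^tf$, where $b$ ranges over the unit disc about the value that minimizes $\|\hat x+bz^tf\|$.

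Each update increases $\|\hat x\|^2$ by at most $1$. It changes neither the earlier slots nor the slots with $\nu=m$. It lets $r_m(t)$ range over a disc of squared radius $\sigma(F_m(t))$. After $T$ slots, $\|\hat\xi+\hat x\|^2\le4T$. By \eqref{eq:norm}, Lemma~\ref{lem:vol} applies with $Q=4M$ and $V=TD[\ln\sigma]-o(T)$. Now use \eqref{eq:szego} and Lemma~\ref{lem:age}(b).
\end{proof}

\begin{proof}[Proof of Sufficiency in (a)]
By Lemma~\ref{lem:suff}, it suffices to show that $\ell(F)\le Cd^6L\,\sigma(F)$. Let $\deg f<d$, and let $\|f\|_\Gamma=|f(z_0)|$ be the maximum of $|f|$ on $\Gamma$.

The Green function of the complement of a circular arc is at most $C\,\mathrm{dist}(z,\Gamma)^{1/2}$. So the Bernstein--Walsh inequality~\cite{ransford} gives
\[
|f(z)|\le\|f\|_\Gamma\exp\big(Cd\,\mathrm{dist}(z,\Gamma)^{1/2}\big).
\]
By Cauchy's estimate, $|f'|\le Cd^2\|f\|_\Gamma$ within distance $d^{-2}$ of $\Gamma$. Hence
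\begin{equation}\label{eq:markov}
|f(z)|\ge\|f\|_\Gamma/2\quad\text{for }|z-z_0|\le c/d^2.
\end{equation}
This disc contains a subarc of $\Gamma$ whose length and whose distance from the band are both of order $d^{-2}$. Consider the points of the unit disc within radial distance $c/(d^4L)$ of this subarc. For such points, the kernel in \eqref{eq:poisson} is at most $C/L$ on the band, so $|a|\ge c$. It follows that
\[
\mathcal{A}(f)\ge c\|f\|_\Gamma^2/(d^6L).
\]
The first inequality in \eqref{eq:head} gives $\sum_j|f_j|^2\le d^2(1+\gamma)\mathcal{A}(f)$. Therefore
\[
\|f\|^2\le\|f\|_\Gamma^2+\frac C\gamma\sum_j|f_j|^2\le Cd^6L\,\mathcal{A}(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Since $|G/M-\beta L|\le C$, we only need to estimate $D[\ln\sigma]$.

The arc $\Gamma$ has logarithmic capacity $\cos\vartheta$. So a monic polynomial of degree $n$ has maximum modulus at least $\cos^n\vartheta$ on $\Gamma$~\cite{ransford}. For $f\in\mathcal{P}(F)$, apply this to $z^{d-1}\overline{f(1/\bar z)}$. With \eqref{eq:markov} we get $\|f\|^2\ge cd^{-2}\cos^{2d}\vartheta$. Thus
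\[
D[\ln\sigma]\le M\big(2d\ln\sec\vartheta+C\ln(2d)\big).
\]

For the lower bound, put $q=\lceil d/\sqrt M\rceil$ and $n=d-q$. With the Chebyshev polynomial $\mathsf{T}_n$, define
\[
g(e^{i\omega})=e^{in\omega/2}\,\mathsf{T}_n\big(\cos(\omega/2)/\cos\vartheta\big).
\]
This is a polynomial of degree $n$, and $|g(0)|\ge\frac12\sec^n\vartheta$. We have $|g|\le1$ on $\Gamma$ and $|g|\le(\sec\vartheta+\tan\vartheta)^n\le\sqrt\gamma$ on the circle. Hence $|g|^2\le C(1+\gamma S)$.

Fix a periodic sequence $v$ and a channel $m$, which $v$ uses in a fraction $p_m$ of the slots. Call the other slots free. Let $T$ be a multiple of $q$ and of the period, and split $[0,T)$ into blocks of $q$ slots.

Let $\mathcal{B}\subseteq\mathbb{C}^T$ consist of the vectors $b$ such that the restriction of $b$ to each block, convolved with $g$, vanishes whenever $v=m$. Each of these convolutions is supported on the $d$ slots beginning with its block. So $\mathcal{B}$ has codimension
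\[
k\le\lceil d/q\rceil(p_mT+d)\le2\sqrt M(p_mT+d).
\]
Let $b$ be standard Gaussian on $\mathcal{B}$. Let $\xi$ be an independent standard Gaussian vector on the free slots of $[0,T+d)$, and put $y=g*b+\xi$. Let $\Theta$ be the determinant of the covariance of $y$ on these slots. We estimate $\Theta$ in two ways.

Let $\mathbf{H}$ be the matrix of convolution by $g$ on $\mathbb{C}^T$. Then $\Theta$ is the determinant of the compression of $\mathbf{I}+\mathbf{H}^*\mathbf{H}$ to $\mathcal{B}$. The first $T$ rows of $\mathbf{H}$ form a triangular matrix with diagonal $g(0)$, and $\|\mathbf{H}\|^2\le\gamma$. Eigenvalue interlacing gives
\[
\Theta\ge|g(0)|^{2T}(1+\gamma)^{-k}.
\]

On the other hand, $\Theta$ is the product over free slots $t$ of the variance of $y(t)$ given its past. This variance is the maximum of $|y(t)|^2$ over unit vectors $(b,\xi)$ for which $y$ vanishes before $t$. Take such a vector. Delete the blocks of $b$ that begin after $t$, and the entries of $\xi$ after $t$. The resulting sequence $y'$ has $y'(t)=y(t)$, is supported on $t+F_m(t)$, and satisfies $\|\hat y'\|\le C$. So the variance is at most $C\sigma(F_m(t))$.

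Compare the two estimates, let $T\to\infty$, and sum over $m$ using $\sum_mp_m=1$. This gives
\[
D[\ln\sigma]\ge M(2n\ln\sec\vartheta-C)-2\sqrt M\ln(1+\gamma).
\]
Finally, use $n\ge d-d/\sqrt M-1$ and $2d\ln\sec\vartheta\le L$.
\end{proof}

\begin{remark}\label{rem:opt}
Fix $M$, and let $\gamma\to\infty$ with $d/L\to\tau>0$, where $2\tau\ln(\sec\vartheta+\tan\vartheta)<1$. By Theorem~\ref{th:long}, the stability exponent per channel is
\begin{equation}\label{eq:trade}
\beta-2\tau\ln\sec(\pi\beta/2),
\end{equation}
up to an error $O(M^{-1/2})$. This function of $\beta$ is strictly concave, with its maximum at
\[
\beta^\star=\frac2\pi\arctan\frac1{\pi\tau}.
\]
Since $\ln(\sec\vartheta+\tan\vartheta)\le\tan\vartheta$, the point $\beta^\star$ lies strictly inside the stated range. Thus, for any $\beta>\beta^\star$ in that range, with $M$ and then $\gamma$ large enough, some processes are stabilizable at bandwidth $\beta^\star$ but not at bandwidth $\beta$. We do not claim that $\beta^\star$ remains optimal against bandwidths outside that range.
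\end{remark}

\section{Numerical Examples}\label{sec:num}
We take $M\ge2$ independent channels with a common spectrum.

\emph{Clarke fading.} Here $\kappa_d=M\beta$ for every fixed $d$. Consider a sampled plant whose largest continuous-time growth rate is $\lambda$, so that $\rho_{\max}=e^{\lambda T_s}$. At high SNR, the critical rate is
\[
\lambda=(1+o(1))\,Mf_D\ln\gamma.
\]
It is proportional to the Doppler frequency. This quantifies the preference for fast fading observed in~\cite{semi}.

\emph{Autoregressive fading.} The spectrum has no zeros, so $s_m\equiv1$ and $D[s]=M-1$ for $d\ge1$. Hence $\kappa_0=M$ and $\kappa_d=1$ for all $d\ge1$, however slowly the channel varies. An autoregressive fit to a band-limited spectrum can therefore give a very different high-SNR answer.

\emph{Butterworth fading.} White noise passed through a digital Butterworth filter of order $k$ has a single spectral zero, with $k_\zeta=k$. A polynomial with $|F|$ terms vanishes at a nonzero point to order at most $|F|-1$, and some element of $\mathcal{P}(F)$ attains this order. So $s_m(F)=\min\{1,|F|/k\}$. Moreover,
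\[
\sum_{m\ne v(t)}|F_m(t)|=d(M-2)+|\{j<d:v(t+j)=v(t)\}|.
\]
For $d\le M$, round-robin hopping reduces the last term to its least value $1$. Hence
\[
\kappa_d=M-\frac{d(M-2)+1}k,\qquad1\le d\le\min\{k,M\}.
\]
Table~\ref{tab:k} compares the three models.

\begin{table}[t]
\centering
\caption{The exponent $\kappa_d$ for four independent channels}
\label{tab:k}
\begin{tabular}{l|ccccc}
Delay $d$&0&1&2&3&4\\\hline
Clarke, $\beta=1/2$&2&2&2&2&2\\
Butterworth, $k=4$&4&3.25&2.75&2.25&1.75\\
Autoregressive&4&1&1&1&1
\end{tabular}
\end{table}

\emph{Long delays.} For $\tau=1/\pi$, Remark~\ref{rem:opt} applies to all $\beta\le0.73$ and gives $\beta^\star=1/2$. At $\beta=0.3$, $0.5$ and $0.7$, the exponent \eqref{eq:trade} is approximately $0.227$, $0.279$ and $0.197$. With many channels, the fastest of these three is the worst.

\section{Conclusions}
We have determined the high-SNR stability exponent of scheduled remote estimation over Rayleigh fading, for every fixed pilot delay and for the spectra of Assumption~\ref{as:s}. The Doppler bandwidth gives the exponent with current CSI, and the spectral zeros determine how much of it survives a delay. For single-band spectra with many channels, a delay of order $\ln\gamma$ can reverse the advantage of fast fading.

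Our bounds do not give the exact threshold at a finite SNR. Spectra outside Assumption~\ref{as:s} also remain open: Lemma~\ref{lem:suff} applies to them, but we have no matching converse for $d\ge1$.

\end{document}
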